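# A Phase Transition in the Regret of Sequential Assignment with Logistic Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many programs pair a new cohort of agents with a new cohort of tasks at every round, and learn the utilities from feedback. The standard bounds on the total regret grow with the number $n$ of pairs per round. In this work, we determine the true dependence on $n$ in the logistic model of Shi and Mei, when both sides share a smooth sign-symmetric covariate distribution on the unit ball and one cohort of historical data is available. We average the regret over an arbitrarily small ball of parameters. If $\|\theta\|_\infty<s_*=1.5434\ldots$, the optimal total regret is of order $n^{-2/d}\log T$ in dimension $d\ge3$, and $n^{-1}\log n\log T$ for $d=2$. Thus a larger program loses fewer successful pairs in total. For uniform covariates the threshold is sharp, and above it the order is $\log T$. The Hungarian algorithm attains all these rates without exploration.**

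## I. Introduction

In the assignment problem, $n$ agents are paired with $n$ tasks so as to maximize the total utility. For known utilities it is solved by the Hungarian algorithm (Kuhn, 1955). Motivated by university mentoring programs, Shi and Mei (2022) studied a sequential version. New participants arrive at each round, and a pair with covariates $x$ and $z$ is satisfied with log-odds $(x\circ z)^\top\theta$, where $\circ$ is the entry-wise product and $\theta$ is unknown. Their regret bound for an upper confidence bound algorithm corresponds to $\widetilde O(nd\sqrt T)$ satisfied pairs lost in $T$ rounds.

However, this leaves open whether a large program really pays more for learning than a small one. A larger cohort has more pairs to get wrong and more nearly tied assignments, but it also returns more feedback.

In this paper, we answer this question when both sides are drawn from the same sign-symmetric population. The answer changes at the positive root $s_*$ of $s\tanh(s/2)=1$. Below $s_*$, the best pairing of the two populations depends only on the signs of $\theta$. The magnitudes matter only for the small mismatches that a finite cohort forces, so the regret is proportional to the cost of a random Euclidean matching. Above $s_*$, for uniform covariates, the population pairing itself moves with $\theta$ and this gain disappears. We prove upper and lower bounds that match in both $n$ and $T$.

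We briefly review three related lines of work. First, contextual combinatorial semi-bandits with linear rewards admit total regret $\widetilde O(d\sqrt{nT}+dn)$ (Takemura et al., 2021). Square-root bounds are also known for linear matching bandits (Guo et al., 2026) and parametric bandit optimal transport (Croissant, 2025), and Hazard and Kitagawa (2025) bound the regret of a matching policy learned offline. Second, greedy policies have logarithmic or polylogarithmic regret in several models with a fixed number of arms, either on average over a prior (Mersereau et al., 2009) or under conditions on the contexts (Bastani et al., 2021; Kim and Oh, 2024). We follow their plan of showing that exploitation supplies enough information, but their results do not give the dependence on $n$ for our $n!$ dependent arms. Finally, we use the theory of random matching begun by Ajtai et al. (1984). Xu (2026) analyzes the excess cost of random matchings through the population dual gap, as we do in Lemma 2, and Peyré et al. (2026) study the curvature of the population transport value in the cost. Below $s_*$ the population plan does not move, so our lower bound has to detect a finite-sample effect. To our knowledge, neither the decreasing rate nor the transition has appeared before.

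Section II gives the formulation and background, Section III the algorithm, and Section IV the results. Section V concludes, and the proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm or for volume, $B$ for the closed unit ball of $\mathbb R^d$, $e_k$ for the coordinate vectors, and $W_1$ for the Wasserstein distance. We put $\Theta=\operatorname{diag}(\theta)$, $\xi=z-x$ and $\mu(s)=1/(1+e^{-s})$. Positive constants $c,C$ may change from line to line and never depend on $n$, $t$ or $T$.

## II. Problem Formulation and Background

At each round $t=0,1,\dots,T$, covariates $x_1^t,\dots,x_n^t$ and $z_1^t,\dots,z_n^t$ are drawn independently from a distribution $P$ on $B$. The player sees them and chooses a permutation $\delta_t$. Each matched pair $(x,z)$ then returns an independent Bernoulli outcome with mean
$$u_\theta(x,z)=\mu\big((x\circ z)^\top\theta\big)=\mu(x^\top\Theta z).$$
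Round $0$ is the historical data, with $\delta_0(i)=i$. For a closed ball $J$ of parameters with positive radius, the average total regret of an algorithm $\mathcal A$ is
$$\bar R_T(\mathcal A)=\frac1{|J|}\int_J\mathbb E_\theta\sum_{t=1}^T\Big[\max_\delta\sum_{i=1}^n u_\theta(x^t_i,z^t_{\delta(i)})-\sum_{i=1}^n u_\theta(x^t_i,z^t_{\delta_t(i)})\Big]d\theta .$$
Unlike Shi and Mei (2022), we do not divide by $n$.

The *pair law* of a possibly randomized assignment rule is the law of a uniformly chosen matched pair. Let $\Gamma_n$ be the set of pair laws. It is contained in the set $\Gamma$ of couplings of $P$ with itself. Define
$$V(\theta,\gamma)=\int u_\theta\,d\gamma,\qquad F_n(\theta)=\max_{\gamma\in\Gamma_n}V(\theta,\gamma),\qquad L_n(\theta,\gamma)=F_n(\theta)-V(\theta,\gamma),$$
and define $F$ and $L$ in the same way with $\Gamma$ in place of $\Gamma_n$. If $\gamma_t$ is the pair law of round $t$ given the past, then
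$$\bar R_T(\mathcal A)=\frac n{|J|}\sum_{t=1}^T\int_J\mathbb E_\theta L_n(\theta,\gamma_t)\,d\theta. \tag{1}$$

Finally, let $\eta(s)=1-s\tanh(s/2)$ and $H(y)=\mu(e^y)$. Then $(s\mu'(s))'=\mu'(s)\eta(s)$, and $\eta$ is strictly decreasing on $(0,\infty)$ with root $s_*$. Hence $H$ is strictly convex below $\log s_*$ and strictly concave above it.

### A. Optimal transport and random matching

We use the following known facts. Put
$$w_n=\frac{\log n}{n}\quad(d=2),\qquad w_n=n^{-2/d}\quad(d\ge3).$$

**(F1)** Let $u$ be smooth on $B\times B$. The maximum of $\int u\,d\gamma$ over couplings of $P_1$ and $P_2$ equals the minimum of $\int\psi_1dP_1+\int\psi_2dP_2$ subject to $\psi_1(x)+\psi_2(z)\ge u(x,z)$ on $B\times B$. There are minimizers that are Lipschitz and semiconvex, with constants depending only on $\|u\|_{C^2}$. Optimality of couplings is preserved under weak limits and uniform convergence of $u$ (Villani, 2009, Theorems 5.10 and 5.20). By Birkhoff's theorem, an optimal assignment is an optimal coupling of the two empirical measures.

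**(F2)** For two independent samples from a smooth positive density on $B$,
$$\mathbb E\min_\delta \frac1n\sum_i|x_i-z_{\delta(i)}|^2\le Cw_n .$$
See Ambrosio et al. (2022) for $d=2$, and Goldman and Trevisan (2024, Theorem 1.1 and Remark 1.2) for $d\ge3$.

**(F3)** For two independent uniform samples from the unit cube,
$$\mathbb E\min_\delta \frac1n\sum_i|x_i-z_{\delta(i)}|\ge c\sqrt{w_n}.$$
This is due to Ajtai et al. (1984) for $d=2$, and is the nearest-neighbor bound for $d\ge3$.

**(F4)** The empirical measure $P_n$ satisfies $\mathbb EW_1(P_n,P)\to0$, so $F_n\to F$ locally uniformly by (F1). By the bounded differences inequality, $\mathbb P(W_1(P_n,P)>\varepsilon)\le e^{-c_\varepsilon n}$ for each $\varepsilon>0$ and all large $n$.

## III. Our Proposed Method

Our method is the greedy version of the algorithm of Shi and Mei (2022), with a constraint in place of their ridge penalty. Given $0<b_0<b_1$, let
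$$\mathcal K=\{\theta:\ b_0\le|\theta_k|\le b_1\text{ for all }k\}.$$

**Algorithm 1** (Greedy Hungarian algorithm). For $t=1,2,\dots$:

1. Maximize the logistic log-likelihood of rounds $0,\dots,t-1$ over $[-b_1,b_1]^d$, and call the result $\tilde\theta^t$.
2. Let $\hat\theta^t$ be a nearest point of $\mathcal K$ to $\tilde\theta^t$.
3. Choose $\delta_t$ by the Hungarian algorithm with utilities $u_{\hat\theta^t}(x_i^t,z_j^t)$, and observe the outcomes.

The algorithm is not told $P$, $J$, $T$, the signs of $\theta$, or on which side of $s_*$ the parameter lies.

## IV. Theoretical Results

We make two assumptions.

**Assumption 1.** We have $d\ge2$. The distribution $P$ has a smooth, strictly positive density $\rho$ on $B$ that is even in each coordinate.

**Assumption 2.** The ball $J$ lies in the interior of $\mathcal K$.

The constants $c,C,n_0$ below depend only on $d$, $\rho$, $\mathcal K$ and $J$. Our first result shows that greedy assignments estimate $\theta$ at the parametric rate.

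**Theorem 1.** Under Assumption 1, for all $n\ge n_0$, $t\ge1$, $\theta\in\mathcal K$ and $y>0$, Algorithm 1 satisfies
$$\mathbb P_\theta\big(|\hat\theta^t-\theta|>y\big)\le Ce^{-cnty^2}.$$

Our second result bounds the regret. Write $s_J=\max_{\theta\in J}\|\theta\|_\infty$.

**Theorem 2.** Under Assumptions 1 and 2, for all $n\ge n_0$ and $T\ge1$, Algorithm 1 has $\bar R_T\le C\log(1+T)$. If $s_J<s_*$, then
$$\bar R_T\le Cw_n\log(1+T).$$

Our third result shows that both rates are optimal.

**Theorem 3.** Under Assumptions 1 and 2, let $n\ge n_0$ and $T\ge1$. Let $\mathcal A$ be any algorithm, which may depend on $P$, $J$, $n$ and $T$.

(i) If $s_J<s_*$, then $\bar R_T(\mathcal A)\ge cw_n\log(1+T)$.

(ii) If $s_J>s_*$ and $P$ is uniform on $B$, then $\bar R_T(\mathcal A)\ge c\log(1+T)$.

**Remark 1.** The normalization $\|\theta\|_2\le1$ of Shi and Mei (2022) lies below the threshold. In that regime, the regret summed over all $nT$ pairs tends to zero as $n\to\infty$ whenever $\log T=o(1/w_n)$.

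**Remark 2.** No lower bound can hold at a single parameter, since an algorithm may guess it. This is why we average over $J$, which can be arbitrarily small. The upper bounds are also averages, and we do not claim them pointwise. Without historical data, round $0$ must be played, which adds at most $n$ to the regret.

**Remark 3.** The threshold is where the cross derivative of $\mu(rr')$ in $r$ and $r'$ changes sign, so that the complementarity condition of Becker (1973) fails. The same number gives the D-optimal design points in logistic regression (Abdelbasit and Plackett, 1983).

## V. Conclusions

We have determined how the cost of learning an assignment depends on the cohort size for two identical populations, and shown that exploration cannot improve its order. Several questions remain. First, our constants come partly from compactness, so their dependence on $d$ is unknown. Second, we do not treat the critical case $s_J=s_*$, or the lower bound above the threshold for non-uniform densities. Finally, it would be useful to cover sparse parameters, Gaussian covariates and two different populations.

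## Appendix: Proofs of Theorems

Sections A–C prove the theorems, and Sections D–G prove the lemmas that they use.

Changing the sign of $\theta_k$ and of the $k$-th coordinate of every task leaves the model unchanged. We therefore assume that $J$, or any single parameter under discussion, lies in the positive orthant. We also use the following observation repeatedly.

**(S)** A smooth symmetric function of $(x,z)$ that vanishes on the diagonal has zero gradient there, and hence is $O(|\xi|^2)$.

### A. Proof of Theorem 1

The main point is that every optimal assignment of a typical cohort is informative.

**Lemma 1.** There are $\varepsilon,c_1>0$ with the following property. If $\theta\in\mathcal K$ and $\gamma$ is an optimal coupling for $u_\theta$ between two distributions on $B$ within $W_1$-distance $\varepsilon$ of $P$, then $\int(x\circ z)(x\circ z)^\top d\gamma\succeq c_1I$.

*Proof of Theorem 1.* Write $\phi=x\circ z$ for a matched pair and $U$ for its outcome. Call a round $\tau\ge1$ good if both of its empirical measures are within $\varepsilon$ of $P$. Call round $0$ good if $n^{-1}\sum\phi\phi^\top$ dominates half of its mean, which is the positive definite matrix $\operatorname{diag}((\mathbb Ex_k^2)^2)$.

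These events are independent. By (F4) and Hoeffding's inequality, each fails with probability at most $e^{-cn}$. So at least half of the rounds before $t$ are good, except with probability $2^te^{-cnt/2}\le e^{-cnt/4}$. In that case, by Lemma 1, the sum $M=\sum\phi\phi^\top$ over the $nt$ past pairs satisfies $M\succeq cntI$.

Let $S=\sum(U-\mu(\phi^\top\theta))\phi$ and $e=\tilde\theta^t-\theta$. Since $\mu'$ is bounded below on the relevant range, a Taylor expansion of the log-likelihood gives $c\,e^\top Me\le S^\top e$. Therefore
$$|\hat\theta^t-\theta|\le2|e|\le C|S|/(nt).$$
Each coordinate of $S$ is a sum of $nt$ martingale differences bounded by $1$, so Azuma's inequality gives the stated tail. The exceptional probability is absorbed because $\mathcal K$ is bounded. □

### B. Proof of Theorem 2

Define the mismatch cost
$$D_\theta(x,z)=\tfrac12u_\theta(x,x)+\tfrac12u_\theta(z,z)-u_\theta(x,z).$$
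For every $\gamma\in\Gamma$,
$$V(\theta,\gamma)=\int u_\theta(x,x)\,dP-\int D_\theta\,d\gamma. \tag{2}$$

**Lemma 2.** Let $\theta$ range over a compact subset of $(0,s_*)^d$. Then $c|\xi|^2\le D_\theta\le C|\xi|^2$. Moreover, for $x\in B$ and $s=x^\top\Theta x$, the matrix $G(x)=\mu'(s)\Theta+\mu''(s)\Theta xx^\top\Theta$ is positive definite.

For such $\theta$, (2) and (F2) give
$$\int|\xi|^2d\gamma\le C\big(w_n+L_n(\theta,\gamma)\big)\qquad\text{for all }\gamma\in\Gamma_n. \tag{3}$$

*Proof of Theorem 2.* Let $\alpha_n=w_n$ if $s_J<s_*$, and $\alpha_n=1$ otherwise. Let $J'$ be a ball slightly larger than $J$, and let $\gamma_{\theta'}$ be the pair law of the Hungarian rule at $\theta'\in J'$. We have $\int|\xi|^2d\gamma_{\theta'}\le C\alpha_n$, by (3) in the first case and trivially in the second. By (S), for a large constant $C_0$ the functions
$$Z_{\theta'}(\theta)=C_0\alpha_n|\theta|^2-\int D_\theta\,d\gamma_{\theta'}$$
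are convex on $J'$ and bounded by $C\alpha_n$ in absolute value. The same is true of $Z(\theta)=\max_{\theta'\in J'}Z_{\theta'}(\theta)=Z_\theta(\theta)$.

Let $y_0$ be a small constant, $|h|\le y\le y_0$, and let $\theta$ lie in a small neighborhood of $J$. Convexity of $Z_{\theta+h}$ gives
$$L_n(\theta,\gamma_{\theta+h})=Z(\theta)-Z_{\theta+h}(\theta)\le Z(\theta)-2Z(\theta+h)+Z(\theta+2h).$$
Subtract from $Z$ a supporting affine function at $\theta$, obtaining a convex function $\tilde Z\ge0$ with $\tilde Z(\theta)=0$. The right side is at most $\tilde Z(\theta+2h)$, which is at most the average of $\tilde Z$ over the ball of radius $2y$ about $\theta+2h$. Hence
$$L_n(\theta,\gamma_{\theta+h})\le2^d\,\Omega(\theta,y),\qquad \Omega(\theta,y)=\operatorname*{avg}_{|e|\le4y}Z(\theta+e)-Z(\theta)\ge0 .$$
Take a smooth cutoff $\zeta\ge0$ that equals $1$ on $J$ and is supported in that neighborhood. Then
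$$\int_J\Omega(\theta,y)\,d\theta\le\int Z(\theta)\Big[\operatorname*{avg}_{|e|\le4y}\zeta(\theta-e)-\zeta(\theta)\Big]d\theta\le C\alpha_ny^2 .$$

Now split $|\hat\theta^t-\theta|$ at the levels $2^j(nt)^{-1/2}\le y_0$, and use $L_n\le1$ beyond them. Theorem 1 gives
$$\int_J\mathbb E_\theta L_n(\theta,\gamma_{\hat\theta^t})\,d\theta\le\frac{C\alpha_n}{nt}\sum_{j\ge0}4^je^{-c4^j}+Ce^{-cnt}\le\frac{C\alpha_n}{nt}.$$
Substituting in (1) completes the proof. □

### C. Proof of Theorem 3

We use the two-point method of Le Cam (see Tsybakov, 2009). The next two lemmas show that one rule cannot serve two nearby parameters.

**Lemma 3.** For every $\theta\in(0,s_*)^d$,
$$\liminf_{n\to\infty,\ h\downarrow0}\ \frac1{w_nh^2}\inf_{\gamma\in\Gamma_n}\big[L_n(\theta,\gamma)+L_n(\theta+he_2,\gamma)\big]>0 .$$

**Lemma 4.** Let $P$ be uniform on $B$. Let $\theta$ have positive entries, not all equal, with $\|\theta\|_\infty>s_*$. If $\gamma\in\Gamma$ is optimal for $\theta$, then $L(e^h\theta,\gamma)$ is not $o(h^2)$ as $h\to0$.

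*Proof of Theorem 3.* Let $J_0$ be a closed ball in the interior of $J$. In case (ii), choose it so that $\|\theta\|_\infty>s_*$ on $J_0$. Put $(\theta^-,\theta^+)=(\theta,\theta+he_2)$ in case (i), and $(\theta^-,\theta^+)=(e^{-h}\theta,e^h\theta)$ in case (ii). Let
$$\Delta_{n,h}(\theta)=\inf_{\gamma\in\Gamma_n}\big[L_n(\theta^-,\gamma)+L_n(\theta^+,\gamma)\big].$$
With $\alpha_n$ as in Section B, we claim that
$$\liminf_{n\to\infty,\ h\downarrow0}\ \frac1{\alpha_nh^2}\int_{J_0}\Delta_{n,h}\,d\theta>0. \tag{4}$$
In case (i), this follows from Lemma 3 and Fatou's lemma.

In case (ii), fix a ray $\theta=e^y\vartheta$ through the interior of $J_0$, with the entries of $\vartheta$ not all equal. Regard all quantities as functions of $y$. Then
$$h^{-2}\Delta_{n,h}(y)=h^{-2}\big[F_n(y+h)+F_n(y-h)-2F_n(y)\big]-Q_{n,h}(y),$$
where
$$Q_{n,h}(y)=\sup_{\gamma\in\Gamma_n}\big[V''(y,\gamma)-2h^{-2}L_n(y,\gamma)\big]+O(h).$$
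The functions $Q_{n,h}$ are uniformly bounded. Near-maximizers have $L_n=O(h^2)$, so by (F4) their weak limits are optimal in $\Gamma$. Thus
$$\limsup Q_{n,h}(y)\le Q(y):=\max\{V''(y,\gamma):\gamma\in\Gamma\text{ is optimal at }y\}.$$

The function $F$ is semiconvex. So it has a second-order expansion at almost every $y$, and the singular part of its distributional second derivative is nonnegative. Let $\zeta\ge0$ be a smooth bump supported where the ray meets $J_0$. Moving the second difference onto $\zeta$, we obtain
$$\liminf h^{-2}\int\zeta\Delta_{n,h}\,dy\ge\int F\zeta''\,dy-\int\zeta Q\,dy\ge\int\zeta\,(F''-Q)\,dy .$$
At almost every $y$, a coupling $\gamma$ attaining $Q(y)$ satisfies
$$0\le L(y+h,\gamma)=\tfrac12\big(F''(y)-Q(y)\big)h^2+o(h^2).$$
Lemma 4 therefore gives $F''>Q$ almost everywhere. Fatou's lemma over the rays proves (4).

Finally, take $h=c(nt)^{-1/2}$ with $c$ so small that $|\theta^+-\theta^-|\le(nt)^{-1/2}$. The laws of the history before round $t$ under $\theta^\pm$ have relative entropy at most $nt|\theta^+-\theta^-|^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence
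$$\mathbb E_{\theta^-}L_n(\theta^-,\gamma_t)+\mathbb E_{\theta^+}L_n(\theta^+,\gamma_t)\ge\tfrac34\Delta_{n,h}(\theta).$$
For large $n$, the maps $\theta\mapsto\theta^\pm$ send $J_0$ into $J$ with Jacobians close to $1$. So (4) yields $\int_J\mathbb E_\theta L_n(\theta,\gamma_t)\,d\theta\ge c\alpha_n/(nt)$, and (1) completes the proof. □

### D. Proofs of Lemmas 1 and 2

We first describe the optimal couplings in $\Gamma$ for a parameter with positive entries. By symmetry, the average $\psi$ of the two potentials in (F1) is an optimal potential for both sides. It is Lipschitz and semiconvex, and
$$\psi(x)+\psi(z)\ge u_\theta(x,z)\quad\text{on }B\times B. \tag{5}$$
Under any optimal $\gamma\in\Gamma$, with $s=x^\top\Theta z$, we have almost surely
$$\psi(x)+\psi(z)=\mu(s),\quad\nabla\psi(x)=\mu'(s)\Theta z,\quad\nabla\psi(z)=\mu'(s)\Theta x,\quad x_kz_k>0\ \text{ for all }k. \tag{6}$$
The first relation is complementary slackness, and the next two follow from (5) at points of differentiability. For the last, give $|x_k|$ and $|z_k|$ a common random sign, independently for each $k$. This preserves both marginals, and it strictly increases the value unless $x_kz_k\ge0$ almost surely. The event $x_kz_k=0$ is null.

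*Proof of Lemma 1.* Suppose the lemma fails. By compactness and (F1), there are $\theta\in\mathcal K$, an optimal $\gamma\in\Gamma$ and a unit vector $v$ with $(x\circ z)^\top v=0$ almost surely. We may take the entries of $\theta$ positive.

Put $\Lambda=\operatorname{diag}(v_k/\theta_k)$. By (6), $\Lambda x\cdot\nabla\psi(x)=0$ almost everywhere. Since $\psi$ is Lipschitz, it is constant along the curves $\tau\mapsto e^{\tau\Lambda}x$ while they stay inside $B$. By (5) and (6), for almost every pair the function
$$\tau\mapsto(e^{\tau\Lambda}x)^\top\Theta z=\sum_k\theta_kx_kz_k\,e^{\tau v_k/\theta_k}$$
has a local maximum at $0$. But all its coefficients are positive, so it is strictly convex. This is a contradiction. □

*Proof of Lemma 2.* Let $a=x^\top\Theta x$ and $b=z^\top\Theta z$, both in $[0,s_*)$. The Cauchy–Schwarz inequality and the convexity of $H$ give
$$\mu(x^\top\Theta z)\le\mu(\sqrt{ab})\le\tfrac12\mu(a)+\tfrac12\mu(b).$$
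Equality throughout forces $a=b=x^\top\Theta z$, that is, $x=z$. So $D_\theta>0$ off the diagonal. Near the diagonal, $D_\theta=\frac12\xi^\top G(x)\xi+O(|\xi|^3)$. Since $\mu''(a)\le0$ and $\Theta xx^\top\Theta\preceq a\Theta$, we have $G(x)\succeq\mu'(a)\eta(a)\Theta\succ0$. Compactness gives the lower bound, and (S) gives the upper bound. □

### E. Proof of Lemma 3

We need a local, affine-invariant form of (F3), which is proved in Section G.

**Lemma 5.** Let $A(x)$ be a continuous field of positive semi-definite matrices on $B$. If $\gamma_n\in\Gamma_n$ and $\int|\xi|^2d\gamma_n=O(w_n)$ along a sequence $n\to\infty$, then
$$\liminf\frac1{w_n}\int\xi^\top A(x)\xi\,d\gamma_n\ge c\int_B(\det A(x))^{1/d}dx,$$
where $c$ depends only on $d$ and $\rho$.

At a high level, we compare a rule with its images under measure-preserving flows, a device familiar from polar factorization (Brenier, 1991). A rule that is nearly optimal at two parameters satisfies two families of first-order conditions. A thin shear along the boundary of $B$ shows that they are incompatible.

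*Proof of Lemma 3.* Suppose that, along a sequence $n\to\infty$ and $h\downarrow0$, there are $\gamma\in\Gamma_n$ with
$$L_n(\theta,\gamma)+L_n(\theta+he_2,\gamma)=o(w_nh^2).$$
By (3), $\int|\xi|^2d\gamma=O(w_n)$. Write $u=u_\theta$ and $D=D_\theta$, and let a dot denote $\partial/\partial\theta_2$.

*Step 1: first-order conditions.* Call a smooth vector field $v$ on $B$ admissible if it is tangent to the boundary and $\operatorname{div}(\rho v)=0$. Its flow $\Psi_\tau$ preserves $P$. The image of $\gamma$ under $(\Psi_\tau,\Psi_\tau)$ is in $\Gamma_n$, because the original rule can be applied to the preimages of the sample.

Put $\mathcal L_vD=v(x)\cdot\nabla_xD+v(z)\cdot\nabla_zD$. For $\theta'\in\{\theta,\theta+he_2\}$ and $|\tau|\le1$, (2) and (S) give
$$-L_n(\theta',\gamma)\le\tau\int\mathcal L_vD_{\theta'}\,d\gamma+C\tau^2w_n .$$
Taking $\tau=\pm\varepsilon h$ with $\varepsilon$ arbitrarily small shows that both integrals are $o(w_nh)$. We subtract them, divide by $h$ and use (S) again. It follows that, for any fixed admissible $v_0$ and $v_1$,
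$$\int\big(\mathcal L_{v_0}D+\mathcal L_{v_1}\dot D\big)\,d\gamma=o(w_n). \tag{7}$$

*Step 2: long edges are negligible.* For the problem of minimizing $D$ between the two empirical measures, (F1) gives uniformly Lipschitz optimal potentials with $\chi_1(x)+\chi_2(z)\le D(x,z)$ and $\chi_1(0)=0$. As both empirical measures approach $P$, the optimal cost tends to $0$. So any uniform limit has $\chi_1+\chi_2\le0$ and $\int(\chi_1+\chi_2)\,dP=0$, which gives $\chi_2=-\chi_1$. Then $|\chi_1(x)-\chi_1(z)|\le C|\xi|^2$, so both limits vanish.

Fix $\varepsilon>0$. By Lemma 2 and (F4), outside an event of exponentially small probability, the slack $D-\chi_1-\chi_2$ is at least $c\varepsilon^2$ wherever $|\xi|>\varepsilon$. The slacks of any assignment are nonnegative and sum to its excess cost. Thus $\gamma(|\xi|>\varepsilon)=o(w_n)$ for every $\varepsilon$, and hence $\int|\xi|^3d\gamma=o(w_n)$.

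Now define
$$f(x,z)=v_0(x)\cdot\nabla_xu(x,z)+v_1(x)\cdot\nabla_x\dot u(x,z),\qquad\mathcal M[f]=\sum_{i,j}\xi_i\xi_j\,(\partial_{x_i}\partial_{z_j}f)(x,x).$$
The integrand in (7) equals
$$f(x,x)-f(x,z)-f(z,x)+f(z,z)=\mathcal M[f]+O(|\xi|^3).$$
Therefore
$$\int\mathcal M[f]\,d\gamma=o(w_n). \tag{8}$$
We construct admissible fields that violate (8).

*Step 3: directions on the boundary.* With $s=x^\top\Theta z$,
$$\nabla_xu=\mu'(s)\Theta z,\qquad\nabla_x\dot u=\mu'(s)z_2e_2+\mu''(s)x_2z_2\Theta z .$$
For a unit vector $\omega$ with $\omega_2\ne0$, the vector $Y=(\omega_1/\omega_2)e_2-e_1$ is tangent to the sphere at $\omega$. Put $Y_1=\theta_2Y$ and $Y_0=W-Y$, where the tangent vector $W=W(\omega)$ is chosen below. For $x=r\omega$, let
$$\Phi(x,z)=Y_0(\omega)\cdot\nabla_xu(x,z)+Y_1(\omega)\cdot\nabla_x\dot u(x,z).$$
On the sphere the terms in $1/\omega_2$ cancel, and
$$\Phi(\omega,z)=\mu'(s)(\theta_1z_1+W^\top\Theta z)+\mu''(s)\,\theta_2z_2(\theta_2\omega_1z_2-\theta_1\omega_2z_1).$$
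This expression extends smoothly to $\omega=e_1$. There, with $W=0$, it equals $s\mu'(s)+\mu''(s)\theta_2^2z_2^2$ with $s=\theta_1z_1$. Its gradient at $z=e_1$ is $\theta_1\mu'(\theta_1)\eta(\theta_1)e_1$, a positive multiple of $e_1$. Its Hessian on $e_1^\perp$ is negative semi-definite.

The contribution of $W$ to $\nabla_z\Phi(\omega,\omega)$ is $G(\omega)W$, and $G\succ0$. So near $e_1$ there is a smooth tangent field $W$, with $W(e_1)=0$, such that
$$\nabla_z\Phi(\omega,\omega)=\lambda(\omega)\,\omega,\qquad\lambda(\omega)>0.$$
Differentiating along a tangent vector $\xi$ and taking the inner product with $\xi$ gives
$$\mathcal M[\Phi]+\xi^\top(\nabla_z^2\Phi)\,\xi=\lambda|\xi|^2 .$$
By continuity, $\mathcal M[\Phi]\ge c|\xi|^2$ for tangent $\xi$ and $\omega$ near $e_1$.

Fix a closed spherical cap in this neighborhood on which $\omega_2\ne0$. Write $\xi_r=\xi\cdot\omega$. For $\omega$ in the cap, $r\in[\frac14,1]$ and all $\xi$, we obtain
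$$\xi\cdot\nabla_z\Phi(x,x)=\lambda\xi_r+O\big((1-r)|\xi|\big),\qquad\mathcal M[\Phi]\ge c|\xi|^2-C\xi_r^2-C(1-r)|\xi|^2. \tag{9}$$

*Step 4: the shear layer.* Let $a(\omega)$ be the square of a nonzero smooth function supported inside the cap. Let $g_j$ be the spherical divergence of $aY_j$. Then $|\nabla a|+|g_j|\le C\sqrt a$.

Let $m$ be a large integer. The constants below do not depend on it. Choose a smooth $p$ that vanishes on $[0,\frac14]$ and satisfies
$$\|p-r^m\|_{C^1}\le C/m,\qquad\int_0^1p(r)r^{d-2}dr=0 .$$
To obtain it, cut off $r^m$ near the origin and subtract $O(1/m)$ times a fixed bump. Put $q(r)=r^{1-d}\int_r^1p(y)y^{d-2}dy$. Then $q$ vanishes on $[0,\frac14]$ and at $1$, and
$$|q|\le C/m,\qquad q'+(d-1)q/r=-p/r,\qquad|q'|\le C(r^m+1/m).$$
Consequently the fields $v_j=\rho^{-1}(p\,aY_j+q\,g_j\,\omega)$ are admissible. For these fields,
$$f=\frac{pa}{\rho}\Phi+q\Phi^\sharp,\qquad \Phi^\sharp=\rho^{-1}\omega\cdot(g_0\nabla_xu+g_1\nabla_x\dot u),$$
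and $|\nabla_z\Phi^\sharp|\le C\sqrt a$. The product rule gives
$$\mathcal M[f]=\Big(\frac{p'a}\rho\,\xi_r+p\,\xi\cdot\nabla\frac a\rho\Big)(\xi\cdot\nabla_z\Phi)+\frac{pa}\rho\mathcal M[\Phi]+q'\xi_r\,(\xi\cdot\nabla_z\Phi^\sharp)+q\,\mathcal M[\Phi^\sharp].$$
Using (9) and $r^m(1-r)\le1/m$, we get
$$\mathcal M[f]\ge r^m\Big[ca(m\xi_r^2+|\xi|^2)-Ca\xi_r^2-C\sqrt a\,\big(1+m(1-r)\big)|\xi_r||\xi|\Big]-\frac Cm|\xi|^2 .$$
For $r<\frac14$ this holds trivially, since $f=0$ there.

The last term in the bracket is at most $\frac c4am\xi_r^2+\frac Cm(1+m(1-r))^2|\xi|^2$ in absolute value. Also $r^m(1+m(1-r))^2\le C$. So for large $m$,
$$\mathcal M[f]\ge c\,\xi^\top A(x)\xi-\frac Cm|\xi|^2,\qquad A(x)=a(\omega)\,r^m(I+m\omega\omega^\top).$$
Since $\int_B(\det A)^{1/d}\ge cm^{1/d-1}$, Lemma 5 yields
$$\liminf\frac1{w_n}\int\mathcal M[f]\,d\gamma\ge\frac{cm^{1/d}-C}m .$$
This is positive for a large fixed $m$, contradicting (8). □

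### F. Proof of Lemma 4

*Proof.* Suppose that $L(e^h\theta,\gamma)=o(h^2)$. The same is then true with $x$ and $z$ exchanged. Write $u_h=u_{e^h\theta}$. By (6), almost surely
$$\nabla_xu_h(x,z)=\big(1+h\eta(s)+O(h^2)\big)\nabla\psi(x),\qquad x\cdot\nabla\psi(x)=s\mu'(s). \tag{10}$$
By (5) and (6), $2\mu(s)\ge\mu(x^\top\Theta x)+\mu(0)$. Hence $x\cdot\nabla\psi$ is bounded below by a positive constant outside any neighborhood of the origin.

*Step 1: $\gamma$ is induced by a one-to-one map.* Given $x$, the second equation in (10) has at most one root $s_-\in(0,s_*]$ and at most one root $s_+>s_*$. By (6), each root determines a partner $z_\pm(x)$. Let $\pi_\pm(x)$ be their conditional probabilities. Put $\eta_\pm=\eta(s_\pm)$, set to zero where the root does not exist.

Suppose that $\pi_-\pi_+>0$ on a set of positive measure. Choose a closed ball $O$ that meets this set in positive measure and lies inside both the open unit ball and an open orthant. By (6), we can choose $e=\pm e_1$ with $\partial_e\psi>0$ almost everywhere on $O$.

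Let $h>0$. For $x\in O$, put $x'=x+\varepsilon he$. Exchange the partners in $(x,z_-(x))$ and $(x',z_+(x'))$, with mass $\min(\pi_-(x),\pi_+(x'))\,dP(x)$. Because $P$ is uniform, the result is in $\Gamma$. By (10), the gain in $u_h$ per unit mass is
$$\varepsilon h\big[(1+h\eta_-(x))\,\partial_e\psi(x)-(1+h\eta_+(x'))\,\partial_e\psi(x')\big]+O(\varepsilon^2h^2+h^3).$$
The gradient of a semiconvex function has locally bounded variation, so $\int_O|\nabla\psi(x)-\nabla\psi(x')|\,dx\le C\varepsilon h$. By continuity of translations in $L^1$, the total gain is at least $(\varepsilon I_0-C\varepsilon^2-o(1))h^2$, where
$$I_0=\int_O\min(\pi_-,\pi_+)(\eta_--\eta_+)\,\partial_e\psi\,dP>0 .$$
For small $\varepsilon$ this contradicts our supposition. Thus $s$ and $z$ are functions of $x$. By symmetry, $x$ is a function of $z$.

*Step 2: rays are matched to rays.* Let $\Psi_\tau$ be the flow of a smooth divergence-free field $v$ supported inside $B$. Replacing $(x,z)$ by $(\Psi_{\varepsilon h}x,z)$ gives another coupling. Since $\int v\cdot\nabla\psi=0$, (10) shows that its gain is
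$$\varepsilon h^2\int\eta(s)\,v\cdot\nabla\psi\,dP+O(\varepsilon^2h^2+|h|^3).$$
As $\varepsilon$ may be small and of either sign, the integral vanishes for every $v$. Hence $\eta(s)\nabla\psi=\nabla\beta$ for a Lipschitz function $\beta$.

Write $x=r\omega$ and $y=\psi(x)$. By the lower bound on $x\cdot\nabla\psi$, the pair $(y,\omega)$ gives locally bi-Lipschitz coordinates on the punctured open ball, with range $\{\psi(0)<y<\psi(\omega)\}$. In these coordinates $d\beta=\eta(s)\,dy$. Consider a product of an interval and a connected open set of directions inside this range. On it, $\beta$ depends only on $y$. Up to null sets, so do $\eta(s)$, $s$, and $\partial_y\log r=1/(s\mu'(s))$.

Fix a level between $\psi(0)$ and $\min_\omega\psi(\omega)$. Let $e^{-g(\omega)}$ be the radius at which $\psi$ reaches this level in direction $\omega$. Then $g$ is Lipschitz. Integrating $\partial_y\log r$ from that level shows that
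$$a=\log r+g(\omega)$$
is locally an increasing bi-Lipschitz function of $y$ alone. In the coordinates $(a,\omega)$, whose range is $\{a<g(\omega)\}$, we obtain the following property.

$(*)$ If $\mathcal C\subset\{g\ge\ell\}$ is a connected open set of directions, then on $(-\infty,\ell)\times\mathcal C$ both $\psi$ and $s$ depend only on $a$, up to null sets.

In particular, $\nabla\psi(x)$ is a positive multiple of $\omega+\nabla g(\omega)$, where $\nabla g$ is the spherical gradient. Write $z=r'\omega'$. By (6), $\omega'$ is a function of $\omega$. By symmetry, $\omega$ is a function of $\omega'$.

Moreover, $g$ is not constant. Otherwise (6) would make $\Theta z$ parallel to $x$ and $\Theta x$ parallel to $z$. Almost every $x$ would then be an eigenvector of $\Theta^2$, and all entries of $\theta$ would be equal.

*Step 3: the matching along a ray.* Conditioning on $\omega$ is the same as conditioning on $\omega'$. So, given $\omega$, both $r^d$ and $r'^d$ are uniform on $(0,1)$, and they determine each other. Put
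$$b=\log s-a=\log r'+g^*(\omega),\qquad g^*=\log(\omega^\top\Theta\omega')-g .$$
Let $\nu$ be the measure on $\mathbb R$ with $\nu((-\infty,\ell])=e^{d\ell}$. Given $\omega$, the map $a\mapsto b$ is one-to-one up to null sets. It sends $e^{-dg}\nu$ on $(-\infty,g)$ to $e^{-dg^*}\nu$ on $(-\infty,g^*)$.

Consider the image under this map of $\nu$ restricted to $(-\infty,\min g)$. Its density with respect to $\nu$ takes only the values $0$ and $e^{d(g-g^*)}$. By $(*)$, this image is the same for almost every $\omega$. So $g-g^*$ is constant almost everywhere. After adding a constant to $g$, and hence to $a$, we may assume $g^*=g$. Thus $a\mapsto b$ preserves $\nu$ on $(-\infty,g(\omega))$.

By (5) and (6), two matched pairs on the same ray satisfy
$$H(a_1+b_1)+H(a_2+b_2)\ge H(a_1+b_2)+H(a_2+b_1). \tag{11}$$

Suppose first that $2\max g\le\log s_*$. Strict convexity of $H$ and (11) make $a\mapsto b$ increasing, so $b=a$. Integrating $\partial_a\psi=s\mu'(s)=H'(2a)$ gives $2\psi(x)-2\psi(0)=\mu(s)-\mu(0)$. Letting $r=r'\to0$ in (6) gives $2\psi(0)=\mu(0)$. Hence $2\psi\le\mu(s_*)$ on $B$. But (5) gives $2\psi(e_k)\ge\mu(\theta_k)>\mu(s_*)$ for some $k$, a contradiction.

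Suppose instead that $2\max g>\log s_*$. Since $g$ is not constant, we can choose
$$\max\big(\min g,\tfrac12\log s_*\big)<\ell_1<\ell_2<\max g .$$
Let $\ell\in\{\ell_1,\ell_2\}$, and let $\mathcal C$ be a component of $\{g>\ell\}$. The sphere is connected, so $\inf_{\mathcal C}g=\ell$. By $(*)$, the map $a\mapsto b$ on $(-\infty,\ell)$ is the same for almost all $\omega\in\mathcal C$. Since $b<g(\omega)$ for each of them, this map takes values at most $\ell$. Because $\nu$ is preserved, $a<\ell$ if and only if $b<\ell$, almost surely on $\mathcal C$.

So almost every ray with $g>\ell_2$ carries two pairs with $a_1,b_1\in(\ell_1,\ell_2)$ and $a_2,b_2>\ell_2$. All four sums in (11) then exceed $\log s_*$, where $H$ is strictly concave. This contradicts (11). □

### G. Proof of Lemma 5

*Proof.* First let $A$ be constant with determinant $1$, and write $\|\xi\|_A^2=\xi^\top A\xi$. Let $Q\subset B$ be a parallelepiped *adapted to $A$*, meaning that $A^{1/2}Q$ is a cube. Let $\ell$ be the side of this cube, so that $|Q|=\ell^d$. Let $Q'$ and $Q''$ be the concentric copies of $Q$ with ratios $1/3$ and $2/3$.

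Write $P=p\,\mathrm{Unif}(Q')+(1-p)P'$ with $p=|Q'|\min\rho$, and mark the sample points drawn from the first component. Let $N$ and $N'$ be the numbers of marked points on the two sides, and let $k=\min(N,N')$. Consider the first $k$ marked points on each side.

By Kantorovich–Rubinstein duality, these points determine a function $g$ that is $1$-Lipschitz for $\|\cdot\|_A$, and for which $\sum g(x)-\sum g(z)$ over these points is their minimal matching length. By (F3), this quantity has mean at least $c\ell k\sqrt{w_k}$ given the marks, when $k\ge2$. Normalize $g$ to vanish at the center of $Q$, and multiply it by a cutoff that equals $1$ on $Q'$ and is supported in $Q''$. The resulting $g$ is bounded by $C\ell$ and is $C$-Lipschitz for $\|\cdot\|_A$, with $C$ depending only on $d$.

Given the marks, the other points are independent of $g$. Their contribution to $\sum g(x)-\sum g(z)$ has conditional mean $O(\ell|N-N'|)$, whose expectation is $O(\sqrt n)=o(n\sqrt{w_n})$. Also,
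$$\frac{k\sqrt{w_k}}{n\sqrt{w_n}}\to p^{1-1/d}\quad\text{in probability},$$
and $\ell p^{1-1/d}=c|Q|$. Hence
$$\mathbb E\,\frac1n\sum_{i=1}^n\big(g(x_i)-g(z_i)\big)\ge(c|Q|-o(1))\sqrt{w_n}.$$

The sum is unchanged when the tasks are permuted by any assignment. Every pair satisfies
$$|g(x)-g(z)|\le C\|\xi\|_A\mathbf 1_Q(x)+C_Q|\xi|^2,$$
because for $x\notin Q$ the left side vanishes unless $z\in Q''$. It follows that $\int_{x\in Q}\|\xi\|_A\,d\gamma_n\ge(c|Q|-o(1))\sqrt{w_n}$. The Cauchy–Schwarz inequality and $P(Q)\le C|Q|$ now give
$$\liminf\frac1{w_n}\int_{x\in Q}\xi^\top A\xi\,d\gamma_n\ge c|Q|(\det A)^{1/d}. \tag{12}$$
By homogeneity, (12) holds for every constant positive definite $A$.

For a continuous field $A(x)$, divide the interior of $\{\det A>0\}$ into countably many cubes, on each of which $A_0\preceq A(x)\preceq2A_0$ for some constant matrix $A_0$. Fill each cube, up to a null set, with disjoint parallelepipeds adapted to its $A_0$. Summing (12) and applying Fatou's lemma completes the proof. □
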